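\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}:}

\title{\bf Power Allocation on Networks with Weighted Preferences:\\
Random Frugal Best Responses Converge to Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens equilibrium existence in the power allocation game of Li and Morse to convergence from every initial allocation. Each of $n$ countries puts its survival first, and then maximizes its own weighted count of surviving friends and of adversaries that are not safe. Relations need not be symmetric. We prove that if countries are drawn uniformly at random to play frugal best responses, meaning best responses that waste no power, then play almost surely enters, and eventually stays in, the set of pure strategy Nash equilibria in which every country survives. For integer weights at most $W$, the expected number of steps spent outside this set is $O(n^5W)$, whatever the powers. Under the original preference axioms, frugal improvements made in any order stop after $O(n^3)$ moves. Examples show that in the first result one cannot drop additivity, frugality, the random order, or the dependence on the weights.
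\end{abstract}

\section{Introduction}

\subsection{Question}

Can countries arrive at a balance of power on their own? In the power allocation game of Li and Morse \cite{LM}, every country divides its power among a reserve, the defense of its friends and offense against its adversaries. The main theorem of \cite{LM} states that the game has a pure strategy Nash equilibrium. That equilibrium is assembled centrally, one adversary pair at a time.

Actual countries inherit their situation. Some are already outgunned, some depend on allies, and each revises its commitments without consulting the others. A revision can undo earlier ones. A country that abandons a friend may force the friend to abandon its own friends. It also becomes harder to threaten, which upsets the plans of its adversaries. We ask whether such revisions lead to an equilibrium, how long they take, and who survives in the end.

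\subsection{Contributions}

The closest earlier work is by Zhang, Li and Mei \cite{ZLM}. They replace the partial preference order of \cite{LM} by a complete one in which all friends and adversaries count equally. For symmetric relations and integer allocations, they prove that there is an equilibrium in which all countries survive and no country aids another \cite[Theorem 1]{ZLM}. Their construction changes several countries' strategies at once, and they point out that it is not a rule of behavior. They also prove almost sure convergence for a different process, in which the powers themselves rise and fall with the countries' states. Special equilibria and computation are treated in \cite{Bal,Comp}. We know of no earlier convergence theorem for the game with fixed powers.

This paper adds the following.
\begin{enumerate}
\item \emph{Existence in a larger class of games.} An equilibrium in which every country survives exists when each country has its own weights on its neighbors, and when relations are one-sided. Allocations may be real or integer.
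\item \emph{Convergence, with a rate.} In all these games, frugal best responses in uniformly random order reach such an equilibrium from every initial allocation. The expected time is polynomial in $n$ for equal weights and for polynomially bounded integer weights, and the bound does not involve the powers (Theorem~\ref{thm:main}). This is the main result.
\item \emph{Convergence in any order.} For the preferences of \cite{LM}, and for those of \cite{ZLM} with integer allocations, every sequence of frugal improvements is finite (Theorem~\ref{thm:order}).
\end{enumerate}
Four examples mark the limits of Theorem~\ref{thm:main}. One of them has complete preferences that obey the axioms of \cite{LM} and yet has no pure strategy equilibrium.

The use of the number of precarious countries as a measure of progress comes from \cite{ZLM}. Arguments by potential functions are standard \cite{MS}, and games in which best responses can cycle but converge under random play go back at least to \cite{Y,Mil}. Our main tool is a potential that combines a count of aid commitments with the logarithm of a truncated threat. It can rise in a single step, but it falls on average whenever some country is unsafe. The proofs use no result of the papers cited.

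\section{The Networked International Environment}

We recall the model of \cite{LM} without its symmetry assumption. Write $x^+=\max\{x,0\}$, and let $[\,\cdot\,]$ be $1$ if the enclosed statement is true and $0$ otherwise.

\subsection{Countries, Total Power and Relations}

There are $n\ge2$ countries, with labels in $\mathbf n=\{1,\dots,n\}$. Country $i$ has total power $p_i\ge0$ and disjoint sets $\F_i,\A_i\subseteq\mathbf n\setminus\{i\}$ of friends and adversaries. Its neighbors are $\N_i=\F_i\cup\A_i$. How $i$ regards $j$ places no restriction on how $j$ regards $i$. Let $m=\sum_i|\N_i|$ be the number of directed relations.

\subsection{Power Allocation Strategy}

A strategy of $i$ is a nonnegative row vector $u_i$ that sums to $p_i$ and vanishes outside $\{i\}\cup\N_i$. The entry $u_{ii}$ is the reserve. We call $u_{ij}$ an \emph{aid} entry if $j\in\F_i$ and an \emph{attack} entry if $j\in\A_i$. The $n$ rows form a strategy matrix $U$.

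\subsection{Support, Threat and State}

The aid given by $j$, the aid received by $j$ and the threat against $j$ are
\[
o_j=\sum_{k\in\F_j}u_{jk},\qquad h_j=\sum_{i:\,j\in\F_i}u_{ij},\qquad \tau_j=\sum_{i:\,j\in\A_i}u_{ij}.
\]
The support of $j$ consists of its reserve, its attacks and the aid it receives, so it equals $\sigma_j=p_j-o_j+h_j$. The \emph{margin} of $j$ is
\begin{equation}\label{eq:margin}
s_j(U)=\sigma_j-\tau_j=p_j-o_j+h_j-\tau_j .
\end{equation}
Country $j$ is \emph{safe}, \emph{precarious} or \emph{unsafe} according as its margin is positive, zero or negative. It \emph{survives} if $s_j\ge0$. Row $i$ affects $s_i$ only through $o_i$, and affects any other $s_j$ only through $u_{ij}$.

\subsection{Axioms of Choice and Weighted Preferences}

The set of \emph{goals} attained by $i$ is
\[
\G_i(U)=\{j\in\F_i:s_j(U)\ge0\}\cup\{j\in\A_i:s_j(U)\le0\}.
\]
The axioms of \cite{LM} say that a country weakly prefers a change that costs it neither its survival nor any goal, and strictly prefers surviving to being unsafe. Accordingly, passing from $U$ to $V$ is an \emph{improvement under the axioms} for $i$ if either
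\begin{itemize}
\item $i$ is unsafe in $U$ and survives in $V$, or
\item $i$ survives in both or in neither, and $\G_i(V)\supsetneq\G_i(U)$.
\end{itemize}

The axioms do not say how to trade one goal for another. Preferences are \emph{weighted} if each country $i$ has real weights $w_{ij}>0$, $j\in\N_i$, and utility
\[
\pi_i(U)=\begin{cases}\sum_{j\in\G_i(U)}w_{ij}&\text{if $i$ survives},\\ g_i(\G_i(U))&\text{if $i$ is unsafe},\end{cases}
\]
where $g_i$ is any negative function that is nondecreasing under inclusion. These preferences obey the axioms; utilities of this additive kind appear in \cite{Par}. The \emph{counting} preferences of \cite{ZLM} are the case $w_{ij}=1$, $g_i(\G)=|\G|-n$.

Let $L$ be the largest number, over $i$, of distinct subset sums of $(w_{ij})_{j\in\N_i}$. Then $L\le 2^{d}$ if no country has more than $d$ neighbors, and $L\le nW$ if the weights are integers at most $W$.

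\section{Power Allocation Game}

\subsection{The Game and Equilibrium Concept}

A \emph{move} of $i$ from $U$ to $V$ replaces row $u_i$ by a strategy $v_i$, possibly the same one. A strategy matrix is a pure strategy Nash equilibrium, or simply an \emph{equilibrium}, if no country has an improving move. For weighted preferences an improvement is a strict increase of $\pi_i$, and a \emph{best response} maximizes $\pi_i$ given the other rows. Since weights are positive, an equilibrium for weighted preferences in which all countries survive is also an equilibrium under the axioms.

\subsection{Frugal Strategies}

The \emph{price} of goal $j$ for country $i$ at $U$ is
\[
c_{ij}=\begin{cases}(u_{ij}-s_j(U))^+&\text{if }j\in\F_i,\\ (u_{ij}+s_j(U))^+&\text{if }j\in\A_i.\end{cases}
\]
By \eqref{eq:margin}, prices do not depend on row $i$, and after a move of $i$ we have $j\in\G_i(V)$ if and only if $v_{ij}\ge c_{ij}$. The strategy $v_i$ is \emph{frugal} if
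\[
v_{ij}\in\{0,c_{ij}\}\quad\text{for all }j\in\N_i .
\]
Thus a frugal country neither overpays for a goal nor spends on a goal it misses.

Any strategy can be made frugal by lowering $v_{ij}$ to $c_{ij}$ on attained goals and to $0$ on the others, and adding the savings to the reserve. This keeps the goal set and does not lower the country's own margin. As there are finitely many frugal strategies, a frugal best response always exists. In particular, a country that breaks ties among best responses in favor of the largest reserve is frugal. Likewise, a country with an improving move has a frugal one.

We use three immediate properties of a frugal move of $i$ from $U$ to $V$.
\begin{itemize}
\item[(F1)] If $j\in\N_i$ and $v_{ij}>0$, then $s_j(V)=0$.
\item[(F2)] If $j\in\F_i$ survives in $U$, then $v_{ij}\le u_{ij}$.
\item[(F3)] If $j\in\A_i$, then $(v_{ij},s_j(V)^+)$ is $(0,c_{ij})$ or $(c_{ij},0)$. If this $j$ survives in $U$, it survives in $V$.
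\end{itemize}

\subsection{Equilibrium Existence and Convergence: Algorithm}

Start from any strategy matrix $U(0)$. To obtain $U(t+1)$ from $U(t)$:
\begin{enumerate}
\item Draw a country uniformly at random, independently of the past.
\item Replace its row by a frugal best response to $U(t)$.
\end{enumerate}
The choice among frugal best responses is arbitrary and may depend on the history. We say that the countries have \emph{inertia} if a country whose row is already a frugal best response keeps it. Put
\[
\Lambda=m+n(5+2\ln n).
\]

\begin{theorem}\label{thm:main}
Consider any environment with weighted preferences and any $U(0)$. Let $T$ be the number of times $t\ge0$ at which $U(t)$ fails to be an equilibrium in which every country survives. Then
\[
\E\,T\le 20\,n^2L\Lambda .
\]
In particular, such an equilibrium exists, and almost surely $U(t)$ is one for all large $t$. If the countries have inertia, then almost surely $U(t)$ is eventually constant.
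\end{theorem}

The first time at which $U(t)$ is such an equilibrium is at most $T$. Its expectation is therefore $O(n^5)$ for counting preferences, $O(n^5W)$ for integer weights at most $W$, and $O(n^3\log n)$ for arbitrary weights when the number of neighbors is bounded. The theorem does not bound the time of the last change of the matrix.

If the powers and $U(0)$ are integral, so are all prices and all $U(t)$. Hence the theorem also holds in the integer model of \cite{ZLM}. For the preferences studied earlier, improvements need no randomness at all.

\begin{theorem}\label{thm:order}
In any environment, and from any initial strategy matrix, the following hold.
\begin{enumerate}
\item Every sequence of frugal improvements under the axioms has fewer than $(n+1)(m+n+1)$ moves.
\item If the powers and the initial matrix are integral, every sequence of frugal improvements for counting preferences is finite.
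\end{enumerate}
In both cases, a sequence that cannot be extended ends at an equilibrium for the preferences in question.
\end{theorem}

\subsection{Equilibrium Existence and Convergence: Proof}

Lemma~\ref{lem:M} gives a quantity that never increases. Lemma~\ref{lem:drift} uses it to bound the time during which some country is unsafe. Lemma~\ref{lem:calm} controls the improvements made during the remaining time.

Call a move \emph{prudent} if it is frugal and does not take the mover from surviving to unsafe. Frugal best responses and frugal improvements are prudent. Define
\[
M_j=|\{i: j\in\F_i,\ u_{ij}>0\}|+[s_j<0],\qquad M=\sum_jM_j\le m+n .
\]

\begin{lemma}\label{lem:M}
A prudent move increases no $M_j$. If $j$ passes from unsafe to surviving by a prudent move of its own, or of a country $i$ with $j\in\A_i$, then $M_j$ falls by one.
\end{lemma}

\pf{Lemma~\ref{lem:M}} Let $i$ be the mover. If $j\notin\{i\}\cup\N_i$, then $M_j$ is unchanged. If $j=i$ or $j\in\A_i$, the aid to $j$ is unchanged, and $[s_j<0]$ cannot rise, by prudence or by (F3). This also gives the second statement. If $j\in\F_i$, only the part $[u_{ij}>0]+[s_j<0]$ of $M_j$ can change. After the move it is at most $1$ by (F1). If it was $0$ before, then $v_{ij}=u_{ij}=0$ by (F2), and it remains $0$. $\square$

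\begin{lemma}\label{lem:drift}
Let $R$ be the number of times $t\ge0$ at which some country is unsafe in $U(t)$. Then $\E\,R\le4n\Lambda$.
\end{lemma}

\pf{Lemma~\ref{lem:drift}} Let $K=20n$. For $x\ge0$ put $\kappa_j(x)=\min\{x/p_j,K\}$ if $p_j>0$, and $\kappa_j(x)=K[x>0]$ if $p_j=0$. Each $\kappa_j$ is nondecreasing and subadditive, with $\kappa_j(0)=0$. Since $o_j\le p_j$, we have $\kappa_j(o_j)\le1$. Define
\[
y_j=\kappa_j(o_j)+\kappa_j(s_j^+)+\sum_{i:\,j\in\A_i}\kappa_j(u_{ij}),\qquad
\phi_j=M_j+\ln\max\{1,y_j\},\qquad \Phi=\sum_j\phi_j .
\]
As $y_j\le1+nK\le21n^2$, we have $0\le\Phi\le\Lambda$.

Fix $U$, and fix one frugal best response for each country. Let $\Delta_{ij}$ be the change of $\phi_j$ when $i$ plays its response. Unprimed quantities refer to $U$, and primed ones to the matrix after the move.

\medskip\noindent\emph{1) Moves of other countries.} Let $i\ne j$. If $j\in\A_i$, then by (F3) the terms $\kappa_j(u_{ij})+\kappa_j(s_j^+)$ are replaced by $\kappa_j(c_{ij})$, and $c_{ij}\le u_{ij}+s_j^+$. If $j\in\F_i$, then either $s_j'=0$ or $v_{ij}=0$, so $s_j^+$ does not rise. If $j\notin\N_i$, nothing changes. In all cases $y_j'\le y_j$, so by Lemma~\ref{lem:M},
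\begin{equation}\label{eq:other}
\Delta_{ij}\le0\qquad(i\ne j).
\end{equation}

\noindent\emph{2) The move of a surviving country $j$.} If $p_j=0$, nothing changes. Otherwise the move preserves $o_j+s_j$ and keeps the margin nonnegative. The only part of $y_j$ that can change is
\[
\kappa_j(o_j)+\kappa_j(s_j)=\min\{(o_j+s_j)/p_j,\ K+o_j/p_j\}.
\]
It rises by at most $1$, and it rises only if $o_j'>o_j$ and $s_j>Kp_j$. In that case $y_j\ge K$, and by (F2) some friend of $j$ is unsafe. Hence
\begin{equation}\label{eq:surv}
\Delta_{jj}\le \frac1K\,[\text{some country is unsafe in }U]\qquad\text{if $j$ survives}.
\end{equation}

\noindent\emph{3) An unsafe country $j$.} We show that
\begin{equation}\label{eq:unsafe}
\sum_i\Delta_{ij}\le\ln2-1\qquad\text{if $j$ is unsafe}.
\end{equation}
Put $a=\sum_{i:\,j\in\A_i}\kappa_j(u_{ij})$, so that $a\ge\kappa_j(\tau_j)$ and $y_j=a+\kappa_j(o_j)\le a+1$. By \eqref{eq:margin}, $\tau_j+o_j>p_j$. It follows that $y_j>1$, and this holds in every matrix in which $j$ is unsafe.

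Suppose first that the best response of $j$ makes it survive. Then $0\le o_j'+s_j'=o_j+s_j<o_j$. So $p_j>0$ and $\kappa_j(o_j')+\kappa_j(s_j')<\kappa_j(o_j)$. Thus $y_j$ falls, and $M_j$ falls by one. We get $\Delta_{jj}\le-1$, and \eqref{eq:unsafe} follows from \eqref{eq:other}.

Suppose instead that $j$ remains unsafe after its best response. Then $j$ would be unsafe even with $o_j=0$, so $\tau_j>p_j$ and $a>1$. After the move of $j$ we have $1<y_j'\le a+1\le2a$, whence
\[
\Delta_{jj}\le\ln(2a/y_j).
\]
Now let a country $i$ with $j\in\A_i$ move instead. If $j$ remains unsafe, then $v_{ij}=0$ by (F1), so $y_j'=y_j-\kappa_j(u_{ij})>1$ and the logarithm falls by at least $\kappa_j(u_{ij})/y_j$. If $j$ survives, then $y_j'\le y_j$ and $M_j$ falls by $1\ge\kappa_j(u_{ij})/y_j$. Either way, $\Delta_{ij}\le-\kappa_j(u_{ij})/y_j$. Summing, with $z=a/y_j$ and \eqref{eq:other} for the remaining countries,
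\[
\sum_i\Delta_{ij}\le\ln(2z)-z\le\ln2-1 .
\]

\noindent\emph{4) The drift.} If no country is unsafe, \eqref{eq:other} and \eqref{eq:surv} show that no move raises $\Phi$. If some country is unsafe, \eqref{eq:other}--\eqref{eq:unsafe} give
\[
\sum_{i,j}\Delta_{ij}\le\ln2-1+\frac nK<-\frac14 .
\]
These bounds hold for every choice of the best responses. So, given the past, the expected change of $\Phi$ is at most $-1/(4n)$ when some country is unsafe, and at most $0$ otherwise. Sum over the first $t$ steps, use $0\le\Phi\le\Lambda$, and let $t\to\infty$. $\square$

\medskip
Call a step \emph{calm} if all countries survive both before and after it, and \emph{strict} if it raises the mover's utility. Define
\[
D=|\{(i,j):j\in\N_i,\ u_{ij}>0\}|+|\{j:s_j\ne0\}|\le m+n .
\]
Let $Q_i=\sum_{j\in\N_i}w_{ij}[u_{ij}>0]$, and let $r_i\in\{0,\dots,L-1\}$ be the number of distinct subset sums of the weights of $i$ that exceed $Q_i$. Only a move of $i$ can change $r_i$. Put
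\[
\Psi=L(M+D)+\sum_ir_i,\qquad\text{so that}\quad 0\le\Psi\le L(2m+3n)\le2L\Lambda .
\]

\begin{lemma}\label{lem:calm}
Consider a step in which $i$ moves from $U$ to $V$ by a frugal best response.
\begin{enumerate}
\item $\Psi$ rises by at most $2L-1$.
\item If the step is calm, $M+D$ does not rise. If moreover $M+D$ is unchanged, then every $j\in\N_i$ with $u_{ij}>0$ satisfies
\begin{equation}\label{eq:tight}
c_{ij}=u_{ij}\ \text{ if }j\in\A_i,\qquad v_{ij}=c_{ij}=u_{ij}-s_j(U)>0\ \text{ if }j\in\F_i .
\end{equation}
\item If the step is calm, $\Psi$ does not rise. If it is calm and strict, $\Psi$ falls by at least one.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:calm}} Call $j\in\N_i$ \emph{loose} if $u_{ij}>0$ and $s_j(U)\ne0$. For $j\in\N_i$, consider the part $[u_{ij}>0]+[s_j\ne0]$ of $D$. After the move it is at most $1$ by (F1). If it was $0$, then $c_{ij}=0$ and it remains $0$. So it never rises, and it falls when $j$ is loose. The only other part of $D$ that can change is $[s_i\ne0]$. Thus $D$ rises by at most one. Since $M$ does not rise and $r_i$ rises by at most $L-1$, statement 1 follows.

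Let the step be calm. Every friend $j$ of $i$ survives in $V$, so $v_{ij}=c_{ij}=(u_{ij}-s_j(U))^+$. This equals $u_{ij}$ unless $j$ is loose. Therefore $s_i$ changes only if some friend is loose, and that friend offsets any rise of $[s_i\ne0]$. Hence $D$ falls by at least the number of loose adversaries, and $M+D$ does not rise.

If $M+D$ is unchanged, then so are $D$ and every $M_j$. No adversary is then loose, which gives the first half of \eqref{eq:tight}. No friend with $u_{ij}>0$ has $v_{ij}=0$, since its $M_j$ would fall. This gives the second half, and proves statement 2.

For statement 3, if $M+D$ falls then $\Psi$ falls by at least $L-(L-1)=1$. Otherwise \eqref{eq:tight} shows that $0<c_{ij}\le u_{ij}$ whenever $u_{ij}>0$. So $\G_i(U)$ is the disjoint union of the goals of price zero and $\{j\in\N_i:u_{ij}>0\}$. By frugality, $\G_i(V)$ is the disjoint union of the same goals of price zero and $\{j\in\N_i:v_{ij}>0\}$. Hence
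\[
Q_i(V)-Q_i(U)=\pi_i(V)-\pi_i(U)\ge0 .
\]
Thus $r_i$ does not rise, and it falls if the step is strict. $\square$

\pf{Theorem~\ref{thm:main}} Let $S$ be the total number of strict steps. By Lemma~\ref{lem:calm}, each step from $U$ to $V$ satisfies
\[
[\text{the step is strict}]\le\Psi(U)-\Psi(V)+2L\,[\text{the step is not calm}].
\]
At most $2R$ steps are not calm, so $S\le2L\Lambda+4LR$. By Lemma~\ref{lem:drift} and $n\ge2$,
\[
\E\,S\le2L\Lambda+16nL\Lambda\le17nL\Lambda .
\]
If $U(t)$ is not an equilibrium, the next step is strict with conditional probability at least $1/n$. So the expected number of such times is at most $n\,\E\,S$, and
\[
\E\,T\le n\,\E\,S+\E\,R\le17n^2L\Lambda+4n\Lambda\le20n^2L\Lambda .
\]
In particular $T$ is almost surely finite.

Now assume inertia. Almost surely $R$ and $S$ are finite. By Lemma~\ref{lem:calm} there is then a time $t_0$ after which every step is calm, is not strict, and preserves $M+D$. So \eqref{eq:tight} holds in all later steps.

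Consider the list of all margins and attack entries; after $t_0$ these are nonnegative. In a later step, with mover $i$, each member of the new list is a sum, possibly empty, of members of the old list. For the adversaries of $i$ this is (F3). By \eqref{eq:tight} and (F2), the margins of the friends aided by $i$ become zero and are added to $s_i$, and the other margins are unchanged. Consequently there is a $\delta>0$ such that every positive margin after $t_0$ is at least $\delta$.

Suppose a step after $t_0$ changes the matrix. The old row was a best response, because the step is not strict. By inertia it was not frugal. By \eqref{eq:tight}, some friend $j$ has $u_{ij}>0$ and $s_j>0$, and the aid to $j$ falls by $s_j\ge\delta$. No aid entry rises, by (F2). Total aid is finite and nonnegative, so only finitely many steps change the matrix. $\square$

\medskip
If $U(0)$ is the diagonal matrix of powers, then $M=0$ at all times. The equilibrium obtained then involves no aid, which recovers \cite[Theorem 1]{ZLM}. This start is the easy case. Letting each country move once already gives an equilibrium: each buys a best affordable set of adversaries not yet attacked, and later movers only shrink the pool it chose from. The work above is needed for arbitrary starts and orders of play.

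\pf{Theorem~\ref{thm:order}} Let $P$ be the number of precarious countries. By Lemma~\ref{lem:M}, $M$ never rises. Consider a frugal improvement of $i$ from $U$ to $V$ that leaves $M$, and hence every $M_j$, unchanged. Then $i$ survives in both matrices or in neither.

1) Here $\G_i(V)\supsetneq\G_i(U)$, and we show that $P$ rises. A precarious neighbor $j$ is an attained goal, so $v_{ij}=c_{ij}=u_{ij}$ and it stays precarious. A new goal $k$ was not precarious and has $v_{ik}=c_{ik}>0$, so it becomes precarious. This suffices unless $i$ passes from precarious to safe.

In that case $v_{ij}<u_{ij}$ for some friend $j$, which was therefore not precarious. It was not unsafe either, since $[u_{ij}>0]+[s_j<0]$ would fall from $2$ and lower $M_j$. So $j$ was safe, $j\ne k$, and $j$ still survives. As $M_j$ is unchanged, $v_{ij}>0$. By (F1), $j$ also becomes precarious, and again $P$ rises.

Thus every move lowers the pair $(M,n-P)$ lexicographically. This pair takes at most $(m+n+1)(n+1)$ values.

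2) Here $|\G_i(V)|>|\G_i(U)|$, so $i$ attains more goals of positive price in $V$ than in $U$. Let $Z$ be the set of neighbors whose margin would be zero if $i$ allocated nothing to them. They have price zero. In $U$, every precarious neighbor lies in $Z$ or is an attained goal of positive price. In $V$, by frugality, all members of $Z$ and all attained goals of positive price are precarious. So the number of precarious neighbors rises.

Hence $P$ does not fall. It is unchanged only if $i$ passes from precarious to safe, in which case $o_i$ falls. Every move therefore lowers the triple of nonnegative integers $(M,\,n-P,\,\sum_jo_j)$ lexicographically, and the sequence is finite.

The last statement holds because any improving move can be made frugal. $\square$

\subsection{Limits of the Theorem}

Relations not mentioned in an example are absent, and unallocated power is held in reserve.

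\medskip\noindent{\bf Example 1 (additivity).} Countries $1$ and $2$ have power $6$. There are two groups of ten countries of power $1$, and each of these twenty is a mutual adversary of both $1$ and $2$. Let $\alpha$ and $\beta$ be the numbers of countries that are not safe in the two groups. Countries $1$ and $2$ rank matrices first by their own survival, and then by $\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}$ respectively. The others have counting preferences. All these preferences are complete and obey the axioms. As there is no aid, no country can affect its own survival.

Suppose $U$ is an equilibrium, with $\alpha\ge\beta$ without loss of generality. All prices of countries $1$ and $2$ are at most $1$, so country $1$ can ensure $\beta\ge3$. Since $\alpha+\beta\le12$, we get $\alpha\le9$. Let $X$ be the set of the $\alpha$ countries of the first group that are not safe. Country $2$ cannot afford $X$ and one more member of that group, so $\sum_{j\in X}c_{2j}>5$. Its $\beta$ attained goals in the second group therefore have total price less than $1$. It cannot afford $\alpha+1$ members of the second group either, so $1+(\alpha+1-\beta)>6$. Thus $\alpha-\beta\ge5$, which forces $\beta=3$.

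For $j\in X$ we have $c_{1j}=(1-u_{2j})^+\le1-c_{2j}$. The average of $c_{1j}$ over $X$ is thus below $1-5/\alpha\le4/9$. Country $1$ can buy the four cheapest members of $X$ and four members of the second group for less than $16/9+4<6$. This is an improvement, so the game has no equilibrium.

\medskip\noindent{\bf Example 2 (frugality).} Let $p=(3,5,0,0)$, with counting preferences. Each of $3$ and $4$ is a mutual adversary of $1$ and a mutual friend of $2$. Writing $(u_{13},u_{14}\mid u_{23},u_{24})$, consider the cycle
\[
(3,0\mid4,1)\to(0,3\mid4,1)\to(0,3\mid1,4)\to(3,0\mid1,4)\to(3,0\mid4,1).
\]
Each arrow is a best response and an improvement under the axioms, but is not frugal. In each matrix, the countries other than the indicated mover are already playing best responses. With this way of breaking ties, no order of play reaches an equilibrium.

\medskip\noindent{\bf Example 3 (random order).} Let $p=(3,4,0,0,4,4)$ and
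\[
\F_1=\{3\},\quad\A_1=\{2\},\quad\F_2=\{4\},\quad\A_2=\{1,5\},\quad\A_6=\{3,4\}.
\]
Let $w_{13}=w_{63}=w_{64}=1$, $w_{12}=w_{21}=w_{24}=2$ and $w_{25}=3$. Start with $u_{13}=2$, $u_{25}=4$ and $u_{63}=u_{64}=2$. Each of the following moves is strict and is the mover's unique frugal best response.
\begin{center}
\begin{tabular}{c|l|l}
mover&prices&new allocation\\\hline
$2$&$c_{21}=1,\ c_{24}=2,\ c_{25}=4$&$u_{21}=1,\ u_{24}=2$\\
$1$&$c_{12}=2,\ c_{13}=2$&$u_{12}=2$\\
$2$&$c_{21}=3,\ c_{24}=2,\ c_{25}=4$&$u_{25}=4$\\
$1$&$c_{12}=4,\ c_{13}=2$&$u_{13}=2$
\end{tabular}
\end{center}
The last move restores the initial matrix. If countries $3,\dots,6$ are called right after the first move, they keep their rows. So the periodic order $2,3,4,5,6,1,2,1$ calls every country infinitely often and never reaches an equilibrium.

\medskip\noindent{\bf Example 4 (dependence on the weights).} For $b\ge2$ we build a game with $n=8b+6$ in which frugal best responses, in any order, need at least $2^b-3$ steps to reach an equilibrium.

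Let $H=2^{b+2}$. There are four \emph{registers} $\rho\in\{0,1,2,3\}$, with indices added modulo $4$. Register $\rho$ contains a country $(\rho,k,e)$ of power $H3^{\rho b+k}+e2^k$ for each $0\le k<b$ and $e\in\{0,1\}$. A choice of one country $(\rho,k,e_k)$ for each $k$ \emph{spells} the number $\sum_ke_k2^k$. The other countries of the register then spell $2^b-1$ minus that number.

Let $C_\rho=H\sum_k3^{\rho b+k}$, and let $B$ be three times the total power of the registers. For each $\rho$ add a \emph{key} country of power $B-C_\rho-C_{\rho+1}-2^b$, which exceeds $B/2$. Finally add two countries, Even and Odd, of power $B$. The adversaries of Even are all register countries and keys $0,2$. Those of Odd are all register countries and keys $1,3$. These relations are one-sided. The weight of an adversary is $H$ times its power, plus a bonus $e2^k$ on $(\rho,k,e)$. Even has the bonus for odd $\rho$, and Odd has it for even $\rho$.

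A set of adversaries of total power exactly $B$ contains exactly one key, say $\rho$. Compare residues modulo $H$, and then digits in base $3$. The rest of the set must spell some $x$ in register $\rho+1$ and $2^b-x$ in register $\rho$, with $1\le x\le2^b-1$, and contain nothing else. Call this set $Y(\rho,x)$. Its weight for the country that opposes key $\rho$ is $HB+x$. A set of smaller total power has weight below $HB$, because a country's bonuses total less than $H$.

Write $Y_x=Y(x\bmod4,\,x)$. Suppose one of Even and Odd attacks each member $j$ of $Y_x$ with exactly $p_j$, where $x\le2^b-2$. A frugal strategy of the other is a set of its adversaries that is disjoint from $Y_x$ and has total power at most $B$. Among sets of total power $B$, disjointness in register $x+1$ or $x$ leaves only $Y_{x+1}$ and, if $x>1$, $Y_{x-1}$. Its unique frugal best response is therefore $Y_{x+1}$. Starting from $(Y_1,Y_2)$, the only possible changes are $(Y_x,Y_{x+1})\to(Y_{x+1},Y_{x+2})$, and no pair with $x\le2^b-3$ is an equilibrium. So $L$ in Theorem~\ref{thm:main} cannot be replaced by a polynomial in $n$.

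\section{Conclusion}

With weighted preferences, equilibria of the power allocation game are reached by uncoordinated play. Countries that revise in uniformly random order and waste no power arrive, from any situation, at an equilibrium in which all of them survive. We have not tried to optimize the power of $n$ in the bound, and its true value is open. It is also open which preferences, between the additive ones and the general ones of Example 1, still guarantee existence and convergence.

\end{document}
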